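# Wasserstein GANs May Need No Discriminator Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order Wasserstein GAN with an unrestricted discriminator returns the model distribution closest to the empirical measure. In dimension $d\ge3$, the empirical measure lies at distance $n^{-1/d}$ from the data distribution, however smooth that distribution is. Known minimax guarantees for GANs therefore restrict the discriminator or smooth the data. In this work, we ask whether either step is necessary. For $s$-Hölder densities on the torus, with $s$ not an integer, we prove that the unrestricted problem attains the minimax rate for every $s$ when $d\le4$, without logarithmic loss. For $d\ge5$, we improve the rate to $n^{-\frac2d\frac{s+1}{s+2}}$ and prove a worst-case lower bound $n^{-2/d}$, which rules out optimality for $s>d/(d-4)$. Our analysis uses the Sobolev geometry behind the *proximal equilibrium* of Farnia and Ozdaglar. In this geometry, the empirical objective is a least-squares objective plus a random matching cost, and we show that the matching cost depends only weakly on the generator. In non-realizable settings, we prove that every proximal equilibrium is learned at the same rate.

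## 1 Introduction

Generative adversarial networks (GANs) [1] are now a standard way to fit a distribution to samples, and several widely used formulations are based on optimal transport [2, 3]. Given independent samples $X_1,\dots,X_n$ from $\mu$ and a set $\mathcal M$ of generated distributions, the second-order Wasserstein GAN (W2GAN) solves

$$\min_{\nu\in\mathcal M}\ \max_{D\in\mathcal D}\ \frac1n\sum_{i=1}^n D(X_i)-\int D^c\,d\nu. \tag{1.1}$$

Here $D^c$ is the $c$-transform for the quadratic cost. We call the problem *unrestricted* when $\mathcal D$ contains all $c$-concave functions. The inner maximum is then $\frac12W_2^2(\mu_n,\nu)$, where $\mu_n$ is the empirical measure.

Unrestricted discriminators are commonly held responsible for poor generalization [3, 4]. If $\mu\in\mathcal M$, the triangle inequality bounds the error of (1.1) by $2W_2(\mu_n,\mu)$, which is of order $n^{-1/d}$ for $d\ge3$. However, an $s$-smooth density bounded from below can be estimated at the faster rate $n^{-(s+1)/(2s+d)}$ [5, 6]. This gap raises the following question: does a smooth generator class suffice for the minimax rate, with no help from the discriminator? We show that:

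> *The unrestricted W2GAN is minimax optimal on all Hölder balls of non-integer order if and only if $d\le4$.*

Our starting point is an idea that Farnia and Ozdaglar [7] used to construct equilibria. They represent a generator by its optimal discriminator. The population objective then becomes a squared Sobolev norm, and its minimization becomes a Hilbert space projection. We apply the same change of variables to the empirical objective. Sampling adds a linear noise term and a matching cost between $\mu_n$ and $\mu$. The matching cost is large, but only its variation across generators affects the solution. Our main estimate bounds this variation in the same Sobolev norm, uniformly over a Hölder ball.

## 2 Related Work

Minimax rates for smooth densities in Wasserstein distance are derived in [5], and [6] treats the torus. [8, 9] obtain optimal rates for adversarial estimators built on a regularized empirical measure. [10] proves optimality up to logarithmic factors for a Wasserstein GAN with a specially designed discriminator class. In contrast, we change neither the data nor the discriminator class.

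The solution of the unrestricted problem is known in statistics as the minimum Kantorovich estimator [12]. [13] proves its consistency and a one-dimensional limit law, and [3] finds an error of order $n^{-2/d}$ in a Gaussian model. Also, [14] proves low-dimensional limit laws for fixed functionals of empirical transport maps.

For nonparametric models, [11] bounds the error of minimum distance generators through the error of the empirical measure. [15] studies shape-constrained Wasserstein projection on the line and leaves a multivariate study for future work. [16] proves that projections onto sets convex along generalized geodesics are nonexpansive, which again gives the rate of $\mu_n$. To our knowledge, no rate faster than $n^{-1/d}$ was known for the unrestricted problem over a Hölder ball in any dimension $d\ge3$.

Regarding the techniques, the Sobolev reformulation and the proximal equilibrium are due to [7], which does not study sampling error. Our Proposition 1 is an exact form of the expansion behind the stability bound in [6]. Proposition 2 follows the approach of large-scale regularity for optimal transport [17], where monotonicity controls the largest displacement and the transport equation is linearized above that scale. We need a version that is uniform over densities and costs, and we prove it directly. Finally, [18] proves strong concavity of the dual objective among smooth, strongly convex potentials. Lemma 1 in the Appendix allows an arbitrary competing potential.

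## 3 An Initial Example on Generalization in GANs

Let $\mu$ be a distribution on $\mathbb R^d$ with zero mean and finite variance, and let $\nu_\theta$ be its translate by $\theta$. With $\bar X$ the sample mean, a well-known identity gives

$$W_2^2(\mu_n,\nu_\theta)=|\theta|^2-2\theta\cdot\bar X+W_2^2(\mu_n,\mu).$$

The last term can be of order $n^{-2/d}$, so the empirical objective is a poor estimate of the population objective $|\theta|^2$. Yet this term does not depend on $\theta$, and the minimizer $\bar X$ has error $n^{-1/2}$.

The above example shows that an inaccurate objective may have an accurate minimizer. For a general smooth model the last term does depend on the generator, and the upcoming sections measure this dependence.

## 4 Review of the Formulation

### 4.1 Smooth Distributions

As in [6], we avoid boundary effects by working on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We identify functions and measures with their periodic extensions, and $\|\cdot\|_q$ is the Lebesgue norm on $\mathbb T^d$.

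Fix a non-integer $s>0$ and $L>1$. Let $\mathcal P=\mathcal P(s,L)$ be the set of distributions with a density satisfying $p\ge1/L$ and $\|p\|_{C^s}\le L$. We assume $\mu\in\mathcal P$, $\mathcal M\subseteq\mathcal P$ and $n\ge2$. For example, $\mathcal M$ may be generated from uniform noise by diffeomorphisms that are bounded in $C^{s+1}$ together with their inverses. Constants $c,C>0$ depend only on $d,s,L$ and may change between lines.

Our results involve the following rates.

| Dimension | Rate $r_n$ of $\mu_n$ | Our rate $\varepsilon_n$ | Minimax rate |
|---|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{-1/2}$ | $\varepsilon_n$ |
| $2$ | $\sqrt{\log n/n}$ | $\sqrt{\log n/n}$ | $\varepsilon_n$ |
| $3,4$ | $n^{-1/d}$ | $n^{-\frac{s+1}{2s+d}}$ | $\varepsilon_n$ |
| $\ge5$ | $n^{-1/d}$ | $n^{-\frac2d\frac{s+1}{s+2}}$ | $n^{-\frac{s+1}{2s+d}}$ |

### 4.2 Wasserstein GANs

Let $\mathcal D$ be the set of periodic functions $D$ for which $\frac12|x|^2-D(x)$ is convex, and let $D^c(z)=\sup_x\{D(x)-\frac12|x-z|^2\}$. Define

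$$V(\nu,D)=\int D\,d\mu-\int D^c\,d\nu,\qquad F(\nu)=\max_{D\in\mathcal D}V(\nu,D)=\tfrac12W_2^2(\mu,\nu).$$

The empirical objective is $F_n(\nu)=\frac12W_2^2(\mu_n,\nu)$. For $\eta\ge0$, we call $\hat\nu\in\mathcal M$ an *$\eta$-solution* if $F_n(\hat\nu)\le\inf_{\mathcal M}F_n+\eta^2/2$.

We use two standard facts.

* **(F1)** [19] If $\nu$ has a density and $\nu'$ is any distribution on $\mathbb T^d$, the optimal map from $\nu$ to $\nu'$ is $\nabla\varphi$, where $\varphi$ is convex and $\varphi-\frac12|\cdot|^2$ is periodic. Moreover, $\int|\nabla\varphi(z)-z|^2d\nu=W_2^2(\nu,\nu')$ and $|\nabla\varphi(z)-z|\le\sqrt d/2$.
* **(F2)** [6, 19, 20] If $\nu,\nu'\in\mathcal P$, then $cI\preceq\nabla^2\varphi\preceq CI$. After subtracting a constant, $\|\varphi-\frac12|\cdot|^2\|_{C^{s+2}}\le C$.

For $\nu\in\mathcal P$, let $\nabla\psi^\nu$ be the optimal map from $\mu$ to $\nu$. The optimal discriminator is $D^\nu=\frac12|\cdot|^2-\psi^\nu$. Following [7], we use the data-weighted Sobolev semi-norm, for which

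$$\|D\|_{\dot H^1}^2:=\int|\nabla D|^2d\mu,\qquad F(\nu)=\tfrac12\|D^\nu\|_{\dot H^1}^2. \tag{4.1}$$

## 5 The Empirical Objective in the Sobolev Space

Call a bounded measurable periodic vector field $v$ a *matching field* if $y\mapsto y+v(y)$ pushes $\mu$ to $\mu_n$. For a differentiable function $h$, write

$$B_h(x,y)=h(x)-h(y)-\nabla h(y)\cdot(x-y).$$

The following proposition extends the identity of Section 3.

**Proposition 1.** *For every $\nu\in\mathcal P$,*

$$F_n(\nu)=\tfrac12\|D^\nu\|_{\dot H^1}^2+\int D^\nu\,d(\mu_n-\mu)+R_n(\nu),$$

*where*

$$R_n(\nu)=\min_{v\text{ matching}}\int B_{\psi^\nu}(y+v(y),y)\,d\mu(y).$$

*If $\nabla\varphi$ is the optimal map from $\nu$ to $\mu_n$, the minimum is attained at $v^\nu=\nabla\varphi\circ\nabla\psi^\nu-\mathrm{id}$.*

*Proof.* See Appendix A.2. ∎

The remainder $R_n$ is of order $r_n^2$. To compare its values at two generators, we must exclude that the matching cost concentrates where their discriminators differ most. Let $A_\ell h(y)$ be the average of $h$ over the ball $\mathbb B_\ell(y)\subset\mathbb R^d$, and fix $q=4+2d/s$.

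**Proposition 2.** *There is a random variable $w_n$ with $\mathbb Ew_n^q\le Cr_n^q$ and the following property. If $w_n\le c$ and $\ell\ge Cw_n^{q/(q+d)}$, then for every $\nu\in\mathcal P$,*

$$\|v^\nu\|_\infty\le\ell,\qquad \big\|A_\ell|v^\nu|^2\big\|_{q/2}\le Cw_n^2.$$

*Proof.* See Appendix A.3. ∎

The above proposition uses one random variable for all generators, so it also applies to a generator chosen from the data. It leads to our main estimate.

**Theorem 1.** *There is a random variable $\delta_n\ge0$ with $\mathbb E\delta_n^2\le C\varepsilon_n^2$ such that, for all $\nu,\nu'\in\mathcal P$,*

$$\Big|\big(F_n(\nu)-F_n(\nu')\big)-\big(F(\nu)-F(\nu')\big)\Big|\le\delta_n\|D^\nu-D^{\nu'}\|_{\dot H^1}+\delta_n^2.$$

*Proof.* See Appendix A.4. ∎

## 6 Minimax Optimality of Unrestricted Wasserstein GANs

Combining Theorem 1 with (4.1) gives an oracle inequality with leading constant one. It requires no convexity of the model.

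**Theorem 2.** *For every $\mathcal M\subseteq\mathcal P$, every $\eta$-solution satisfies*

$$W_2(\hat\nu,\mu)\le\inf_{\nu\in\mathcal M}W_2(\nu,\mu)+4\delta_n+\eta.$$

*In particular, if $\mu\in\mathcal M$ and $\eta\le\varepsilon_n$, then $\mathbb EW_2^2(\hat\nu,\mu)\le C\varepsilon_n^2$. For $d\le4$, every estimator $\tilde\nu$ satisfies $\sup_{\mu\in\mathcal P}\mathbb EW_2^2(\tilde\nu,\mu)\ge c\varepsilon_n^2$.*

*Proof.* See Appendix A.5. ∎

The above theorem shows that the unrestricted W2GAN with $\mathcal M=\mathcal P$ is minimax optimal for $d\le4$. For $d\le2$, this rate already follows from the triangle inequality. For every $d\ge3$ and every admissible $s$, the theorem improves on $n^{-1/d}$ by a power of $n$.

## 7 Proximal Equilibrium in Non-realizable Settings

When $\mu\notin\mathcal M$, a nearly optimal objective value need not place $\hat\nu$ near the best generator. Also, a Nash equilibrium may not exist [7]. By [7, Proposition 2], a pair $(\nu^*,D^*)$ is a *$\lambda$-proximal equilibrium* if, for all $\nu\in\mathcal M$ and $D\in\mathcal D$,

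$$V(\nu^*,D)\le V(\nu^*,D^*)\le\sup_{\tilde D\in\mathcal D}\Big\{V(\nu,\tilde D)-\tfrac\lambda2\|\tilde D-D^*\|_{\dot H^1}^2\Big\}. \tag{7.1}$$

[7] derives such equilibria from quadratic growth of $F$ in the Sobolev norm. The next proposition gives the converse for smooth models.

**Proposition 3.** *If $(\nu^*,D^*)$ is a $\lambda$-proximal equilibrium with $\lambda>0$, then for every $\nu\in\mathcal M$,*

$$F(\nu)-F(\nu^*)\ge c\min\{1,\lambda\}\,\|D^\nu-D^{\nu^*}\|_{\dot H^1}^2.$$

*Proof.* See Appendix A.6. ∎

**Theorem 3.** *Under the assumption of Proposition 3, every $\eta$-solution satisfies*

$$W_2(\hat\nu,\nu^*)\le\|D^{\hat\nu}-D^{\nu^*}\|_{\dot H^1}\le C_\lambda(\delta_n+\eta),\qquad F(\hat\nu)-F(\nu^*)\le C_\lambda(\delta_n+\eta)^2,$$

*where $C_\lambda=C/\min\{1,\lambda\}$.*

*Proof.* See Appendix A.6. ∎

The above theorem covers two kinds of closed models. If $\{D^\nu:\nu\in\mathcal M\}$ is convex modulo constants, the projection argument of [7, Theorem 2] gives (7.1) with $\lambda=1$. If $\mathcal M$ is convex under mixtures, the minimax theorem gives a Nash equilibrium, which satisfies (7.1) for every $\lambda$.

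## 8 Suboptimality in Dimensions Five and Higher

The following theorem shows that the condition $d\le4$ cannot be removed.

**Theorem 4.** *Let $d\ge5$ and $s>1$. There is $L_0=L_0(d,s)$ such that, for $L\ge L_0$ and all large $n$, every measurable exact minimizer $\hat\nu$ of $F_n$ over $\mathcal P$ satisfies*

$$\sup_{\mu\in\mathcal P}\mathbb EW_2^2(\hat\nu,\mu)\ge c\,n^{-4/d}.$$

*Proof.* See Appendix A.7. ∎

The estimators of [5, 6] attain the rate $n^{-(s+1)/(2s+d)}$, which is faster than $n^{-2/d}$ exactly when $s>d/(d-4)$. Hence Theorems 2 and 4 prove the statement in the Introduction.

**Remark 1.** For $d\ge5$, the exponents in our two bounds differ by the factor $(s+1)/(s+2)$ and meet as $s\to\infty$. We do not determine the exact exponent in these dimensions, and we do not decide optimality there for $s\le d/(d-4)$. The proofs are specific to the quadratic cost.

## Appendix A: Proofs

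### A.1 Results Used in the Proofs

Let $m$ be the uniform distribution and $m_n$ its empirical measure.

* **(F3)** On $[0,1]^d$, for each fixed $k\ge2$, $\mathbb EW_k^k(m,m_n)\le C_kr_n^k$ [21, 22]. The $W_k$-optimal map $S$ from $m$ to $m_n$ satisfies $\|S-\mathrm{id}\|_\infty^{k+d}\le C_kW_k^k(m,m_n)$ [23].
* **(F4)** Let $M$ be a periodic, uniformly elliptic, Hölder continuous matrix field. For smooth periodic $h$ and $2\le q<\infty$,
$$\|\nabla h\|_q\le C\sup\Big\{\int M\nabla h\cdot\nabla\zeta:\ \zeta\text{ smooth and periodic},\ \|\nabla\zeta\|_{q/(q-1)}\le1\Big\}.$$
The constant depends only on $d$, $q$, and the ellipticity and Hölder bounds. This is the Calderón–Zygmund estimate for divergence-form equations [24, Chapter 7].
* **(F5)** For $d\ge5$ and a continuous density $p$ on $[0,1]^d$, $\limsup_n n^{2/d}\,\mathbb EW_2^2(\mu_n,\mu)\le C_d\int p^{1-2/d}$ [25]. The bound also holds for the smaller torus distance.

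We also need Loeper's inequality [26]. If $\mu,\nu\in\mathcal P$ have densities $p,p'$, then

$$\|p-p'\|_{\dot H^{-1}}:=\sup_{\|\nabla\zeta\|_2\le1}\int\zeta\,(p-p')\le CW_2(\mu,\nu). \tag{A.1}$$

Indeed, the integral equals $\int_0^1\!\int\nabla\zeta(y-t\nabla D^\nu)\cdot\nabla D^\nu\,d\mu\,dt$. By (F2), the maps $y\mapsto y-t\nabla D^\nu(y)$ are uniformly bi-Lipschitz, so the Cauchy–Schwarz inequality gives (A.1).

### A.2 Proof of Proposition 1

Write $\psi=\psi^\nu$ and $D=D^\nu$. Since $\nabla\psi(y)=y-\nabla D(y)$, expanding the square gives

$$\tfrac12|x-\nabla\psi(y)|^2=\tfrac12|\nabla D(y)|^2+D(x)-D(y)+B_\psi(x,y).$$

Set $x=y+v(y)$ for a matching field $v$, and integrate against $\mu$. The pair $(y+v(y),\nabla\psi(y))$ couples $\mu_n$ and $\nu$, so the left side is at least $F_n(\nu)$. By (F1), equality holds for $v=v^\nu$. On the right side, only the integral of $B_\psi$ depends on $v$. ∎

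### A.3 Proof of Proposition 2

We first construct one matching field that does not depend on $\nu$. Let $T$ be the optimal map from $m$ to $\mu$, which is bi-Lipschitz by (F2). The points $T^{-1}(X_i)$, represented in $[0,1)^d$, form a uniform sample. Take $S$ from (F3) with $k=q$, and define a periodic field by $\omega(T(x))=T(S(x))-T(x)$. This is a matching field. With $w=w_n:=CW_q(m,m_n)$ for a large enough constant,

$$\|\omega\|_q\le w,\qquad\|\omega\|_\infty\le w^{q/(q+d)},\qquad\mathbb Ew^q\le Cr_n^q.$$

The rest of the proof is deterministic. Fix $\nu$, and write $\psi=\psi^\nu$, $v=v^\nu$ and

$$b=\max\{\|v\|_\infty,\ w^{q/(q+d)}\},\qquad[h]_\ell=\big\|(A_\ell|h|^2)^{1/2}\big\|_q.$$

For $\ell'\ge\ell$ and $0<\theta\le1$, we have

$$[h]_\ell\le\|h\|_q,\qquad[h]_{\ell'}\le2^{d/2}[h]_\ell,\qquad[h]_{\theta\ell}\le\theta^{-d/2}[h]_\ell. \tag{A.2}$$

The first inequality is Jensen's, and the third is the inclusion of balls. The second follows from $A_{\ell'}\le2^dA_{2\ell'}A_\ell$ on nonnegative functions.

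Let $\varphi$ be as in Proposition 1, and let a star denote the Fenchel conjugate. Define the periodic Lipschitz functions

$$g=\varphi-\psi^*,\qquad u=g\circ\nabla\psi,\qquad f=\psi-\varphi^*.$$

Almost everywhere, $v=\nabla g\circ\nabla\psi$ and $\nabla u=(\nabla^2\psi)v$. The Fenchel–Young inequality for $\varphi$ gives

$$f(x)-u(y)\le B_\psi(x,y),\quad\text{with equality at }x=y+v(y)\text{ for a.e. }y. \tag{A.3}$$

Also, $c|x-y|^2\le B_\psi(x,y)\le C|x-y|^2$ by (F2).

**Claim 1.** *For a.e. $y_0$, with $t=|v(y_0)|$, we have $\int_{\mathbb B_t(y_0)}|v|^2\ge ct^{d+2}$.*

Let $z_0=\nabla\psi(y_0)$, and write $\nabla g(z_0)=te$ with $|e|=1$. Since $\varphi$ is convex and $\nabla\psi^*$ is Lipschitz,

$$(\nabla g(z)-te)\cdot(z-z_0)\ge-C|z-z_0|^2.$$

For a small constant $c_1$, it follows that $|\nabla g|\ge t/4$ a.e. on the set

$$\{z:\ |z-z_0|\le c_1t,\ \ e\cdot(z-z_0)\ge|z-z_0|/2\}.$$

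After decreasing $c_1$, the preimage of this set under $\nabla\psi$ lies in $\mathbb B_t(y_0)$ and has volume at least $ct^d$. This proves the claim.

Since $|v|\le\sqrt d$, Claim 1 implies

$$\|v\|_\infty^{d+2}\le C\|v\|_2^2. \tag{A.4}$$

This argument applies to any target measure in place of $\mu_n$. Minimality of $v$ gives $\|v\|_2\le C\|\omega\|_2\le Cw$. Hence $b\to0$ as $w\to0$, uniformly in $\nu$.

Let $h_\rho$ denote the convolution of $h$ with a smooth even probability kernel, rescaled to have support in $\mathbb B_\rho(0)$.

**Claim 2.** *There is a constant $\theta\in(0,\frac12]$ such that $[v]_\ell\le C(w+\|\nabla u_{\theta\ell}\|_q)$ for all $\ell\ge b$.*

Fix $y_0$ and $a\in\mathbb R$. Let $\chi:\mathbb R^d\to[0,1]$ be $\ell^{-1}$-Lipschitz, equal to $1$ on $\mathbb B_{2\ell}(y_0)$ and to $0$ outside $\mathbb B_{3\ell}(y_0)$. Both $\mathrm{id}+v$ and $\mathrm{id}+\omega$ push the periodic extension of $\mu$ to that of $\mu_n$. We integrate $\chi\cdot(f-a)$ using each map and apply (A.3). With all integrals over $\mathbb R^d$, this gives

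$$
\begin{aligned}
\int\chi(y+v)B_\psi(y+v,y)\,d\mu\le{}&\int\chi(y+\omega)B_\psi(y+\omega,y)\,d\mu\\
&+\int\big(\chi(y+\omega)-\chi(y+v)\big)(u(y)-a)\,d\mu .
\end{aligned}
$$

Both displacements are at most $\ell$. Therefore $\chi(y+v)=1$ on $\mathbb B_\ell(y_0)$, and all integrands vanish outside $\mathbb B_{4\ell}(y_0)$. Set

$$\Omega(y_0)=\ell^{-1}\inf_a\big(A_{4\ell}|u-a|^2(y_0)\big)^{1/2}.$$

We obtain the pointwise bound

$$A_\ell|v|^2\le CA_{4\ell}|\omega|^2+C\big(A_{4\ell}(|v|^2+|\omega|^2)\big)^{1/2}\,\Omega.$$

Taking $L^{q/2}$ norms and using (A.2) gives $[v]_\ell^2\le Cw^2+C([v]_\ell+w)\|\Omega\|_q$. Hence

$$[v]_\ell\le C(w+\|\Omega\|_q).$$

For $\rho=\theta\ell$, we have $A_{4\ell}|u-u_\rho|^2\le C\rho^2A_{5\ell}|\nabla u|^2$. Applying the Poincaré inequality to $u_\rho$ then gives

$$\|\Omega\|_q\le C\theta[v]_\ell+C\|\nabla u_\rho\|_q,$$

with constants independent of $\theta$. A small fixed $\theta$ lets us absorb the first term, which proves the claim.

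**Claim 3.** *Let $\alpha=\min\{s,1\}$. If $\rho\ge b$, then $\|\nabla u_\rho\|_q\le Cw+C(b/\rho+\rho^\alpha)[v]_{2\rho}$.*

Let $p$ be the density of $\mu$, and put $M=p\,(\nabla^2\psi)^{-1}$, so that $pv=M\nabla u$. By (F2), $M$ is uniformly elliptic and uniformly $\alpha$-Hölder. For smooth periodic $\zeta$,

$$\int\big(\zeta_\rho(y+v)-\zeta_\rho(y)\big)d\mu=\int\big(\zeta_\rho(y+\omega)-\zeta_\rho(y)\big)d\mu.$$

On $\mathbb B_\rho(y)$, we have $|\nabla\zeta_\rho|+\rho|\nabla^2\zeta_\rho|\le CA_{2\rho}|\nabla\zeta|(y)$. Taylor's formula therefore gives

$$\Big|\int M\nabla u\cdot\nabla\zeta_\rho\Big|\le C\int\Big(|\omega|+\frac b\rho|v|\Big)A_{2\rho}|\nabla\zeta|.$$

Both averaging operators are self-adjoint. Moreover, $|(M\nabla u)_\rho-M\nabla u_\rho|\le C\rho^\alpha A_{2\rho}|v|$. Hence

$$\Big|\int M\nabla u_\rho\cdot\nabla\zeta\Big|\le C\int\Big(A_{2\rho}|\omega|+\big(\tfrac b\rho+\rho^\alpha\big)A_{2\rho}|v|\Big)|\nabla\zeta|.$$

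Since $\|A_{2\rho}|v|\|_q\le[v]_{2\rho}$, Hölder's inequality and (F4) prove the claim.

To finish, take $\rho=Kb$ and $\ell_*=\rho/\theta$ with $K\ge1$. Claims 2 and 3, together with (A.2), give

$$[v]_{\ell_*}\le Cw+C\big(K^{-1}+(Kb)^\alpha\big)[v]_{\ell_*},$$

where $C$ does not depend on $K$. Choose $K$ large, and then require $w$ to be so small that the last coefficient is at most $1/2$. Then $[v]_{\ell_*}\le Cw$.

It remains to bound $b$. If $b=\|v\|_\infty$, apply Claim 1 at a point with $|v(y_0)|\ge b/2$. Since $2b\le\ell_*\le Cb$, we get $A_{\ell_*}|v|^2\ge cb^2$ on $\mathbb B_b(y_0)$. Thus $cb^{1+d/q}\le[v]_{\ell_*}\le Cw$.

In either case, $b\le\ell_*\le Cw^{q/(q+d)}$. The second inequality in (A.2) extends the bound on $[v]_{\ell_*}$ to all $\ell\ge\ell_*$. ∎

### A.4 Proof of Theorem 1

Let $\Delta=D^\nu-D^{\nu'}=\psi^{\nu'}-\psi^\nu$. By (F2), $\|\Delta\|_{C^{s+2}}\le C$. By Proposition 1, it suffices to bound $R_n(\nu')-R_n(\nu)$ and $\int\Delta\,d(\mu_n-\mu)$.

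**Proof for the matching term.** Put $\gamma=2(s+1)/(s+2)\in(1,2)$ and $w=w_n$. We show that

$$|R_n(\nu')-R_n(\nu)|\le Cw^\gamma\|\Delta\|_{\dot H^1}+Cw^{2\gamma}. \tag{A.5}$$

Since $0\le R_n\le C$, we may assume that $w$ is smaller than a fixed constant. Take $\ell=w^{2/(s+2)}$. Our choice $q>2d/s$ gives $2/(s+2)<q/(q+d)$, so Proposition 2 applies at this scale.

Let $v=v^\nu$ and $H(y)=\sup_{\mathbb B_{2\ell}(y)}|\nabla^2\Delta|$. Since $|v|\le\ell$, every $y'\in\mathbb B_\ell(y)$ satisfies $|B_\Delta(y+v(y),y)|\le H(y')|v(y)|^2$. We use $v$ as a competitor for $R_n(\nu')$ and average over $y'$:

$$R_n(\nu')-R_n(\nu)\le\int B_\Delta(y+v,y)\,d\mu\le C\int H\,A_\ell|v|^2\le C\|H\|_2\,w^2.$$

The last step uses Proposition 2 and $q/2\ge2$.

Let $P$ be the Taylor polynomial of $\Delta$ at $y$ of degree $\lfloor s\rfloor+2$. On $\mathbb B_{2\ell}(y)$, we have $|\nabla(\Delta-P)|\le C\ell^{s+1}$ and $|\nabla^2(\Delta-P)|\le C\ell^s$. Scaling and the equivalence of norms on polynomials of bounded degree give

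$$\sup_{\mathbb B_{2\ell}(y)}|\nabla^2P|\le C\ell^{-1}\big(A_{2\ell}|\nabla P|^2(y)\big)^{1/2}.$$

It follows that $H\le C\ell^{-1}(A_{2\ell}|\nabla\Delta|^2)^{1/2}+C\ell^s$, and so

$$\|H\|_2\le C\ell^{-1}\|\Delta\|_{\dot H^1}+C\ell^s.$$

Now $w^2/\ell=w^\gamma$ and $w^2\ell^s=w^{2\gamma}$. Exchanging $\nu$ and $\nu'$ completes the proof of (A.5).

Since $2\gamma<q$, we have $\mathbb Ew^{2\gamma}\le Cr_n^{2\gamma}$. Moreover, $r_n^\gamma\le\varepsilon_n$ in every dimension. For $d\le2$ this follows from $\gamma>1$, for $d=3$ it follows from $2(2s+3)\ge3(s+2)$, and for $d\ge4$ it is an equality.

**Proof for the linear term.** Let $\xi_k=\int e^{2\pi ik\cdot x}d(\mu_n-\mu)$, so that $\xi_0=0$ and $\mathbb E|\xi_k|^2\le1/n$. Put $a=\min\{d,4\}/2$, and define $N\in[1,n^{1/d}]$ by

$$(Nn^{-1/d})^a=N^{-s}.$$

Then $N^{-s-1}=\varepsilon_n$ for $d\ge3$, and $N^{-s-1}\le n^{-1/2}$ for $d\le2$.

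Let $S_j$ be the Littlewood–Paley multiplier with symbol $\vartheta(2^{-j}k)$. Here $\vartheta$ is smooth with values in $[0,1]$, equals $1$ on $\mathbb B_1(0)$, and vanishes outside $\mathbb B_2(0)$. The Hölder bound on $\Delta$ gives $\|(S_{j+1}-S_j)\Delta\|_\infty\le C2^{-j(s+2)}$.

Choose $J$ with $2^J\le N<2^{J+1}$. We bound the contribution of $S_J\Delta$ by Cauchy–Schwarz in Fourier space. We bound each later block by the smaller of its Cauchy–Schwarz bound and its supremum bound. This yields

$$\Big|\int\Delta\,d(\mu_n-\mu)\Big|\le C\,\Xi\,\|\Delta\|_{\dot H^1}+C\,\Sigma,$$

where

$$\Xi^2=\sum_{0<|k|\le2N}\frac{|\xi_k|^2}{|k|^2},\qquad\Sigma=\sum_{j\ge J}2^{-j(s+2)}\min\Big\{1,\Big(\sum_{|k|\le2^{j+2}}|\xi_k|^2\Big)^{1/2}\Big\}.$$

Since $\min\{1,x^{d/2}\}\le x^a$ and $a<s+2$,

$$\mathbb E\Sigma\le C\sum_{j\ge J}2^{-j(s+2)}(2^jn^{-1/d})^a\le CN^{-2s-2}\le C\varepsilon_n^2.$$

For $d\le2$, direct summation gives $\mathbb E\Xi^2\le C\varepsilon_n^2$. For $d\ge3$, we use $d\ge2a$ to get

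$$\mathbb E\Xi^2\le CN^{-2}(Nn^{-1/d})^d\le CN^{-2-2s}.$$

The theorem follows with $\delta_n=C(w_n^\gamma+\Xi+\Sigma^{1/2})$. ∎

### A.5 Proof of Theorem 2

Fix $\nu\in\mathcal M$, and let $t=W_2(\nu,\mu)$ and $\hat t=W_2(\hat\nu,\mu)$. By (4.1), $\|D^{\hat\nu}-D^\nu\|_{\dot H^1}\le\hat t+t$. Theorem 1 gives

$$\hat t^2\le t^2+2\delta_n(\hat t+t)+2\delta_n^2+\eta^2.$$

Equivalently, $(\hat t-\delta_n)^2\le(t+\delta_n)^2+2\delta_n^2+\eta^2$. Hence $\hat t\le t+4\delta_n+\eta$.

The minimax lower bound is a standard Assouad argument, as in [5]. We include it to cover the torus and the logarithm for $d=2$. Let $e_{jk}$, $j\ge0$, be the mean-zero periodic Meyer wavelets, and let $N=n^{1/(2s+d)}$. For signs $\sigma_{jk}$, define

$$p_\sigma=1+c_1n^{-1/2}\sum_{2^j\le N}\sum_k\sigma_{jk}e_{jk}.$$

For small $c_1$, the wavelet characterization of $C^s$ places all these densities in $\mathcal P$. By the triangle inequality, it suffices up to a constant factor to consider estimators with values in this family. By (A.1) and the wavelet characterization of $\dot H^{-1}$,

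$$W_2^2(p_\sigma,p_{\sigma'})\ge\frac cn\sum_{j,k}4^{-j}\,\mathbf 1\{\sigma_{jk}\ne\sigma'_{jk}\}.$$

Two densities that differ in one sign have $\chi^2$-divergence at most $C/n$. Under the uniform prior, each sign is therefore misidentified with probability at least $c$. The risk is at least $cn^{-1}\sum_{2^j\le N}2^{j(d-2)}$, which is of order $\varepsilon_n^2$ for $d\le4$. ∎

### A.6 Proof of Proposition 3 & Theorem 3

**Lemma 1.** *For all $\nu\in\mathcal P$ and $\tilde D\in\mathcal D$, we have $F(\nu)-V(\nu,\tilde D)\ge c\|\tilde D-D^\nu\|_{\dot H^1}^2$.*

*Proof.* Let $\psi=\psi^\nu$ and $\tilde\psi=\frac12|\cdot|^2-\tilde D$. Then $F(\nu)-V(\nu,\tilde D)=\int\Gamma\,d\mu$, where

$$\Gamma(y)=\tilde\psi(y)+\tilde\psi^*(\nabla\psi(y))-y\cdot\nabla\psi(y)$$

is nonnegative and periodic. At a point $y$ where $\tilde\psi$ is differentiable, put

$$z=\tfrac12\big(\nabla\psi(y)+\nabla\tilde\psi(y)\big),\qquad Q(y)=\nabla\psi^*(z).$$

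We add the subgradient inequality for $\tilde\psi$ at $y$ to the bound $\tilde\psi^*(z)\ge y\cdot z-\tilde\psi(y)$. This gives Fitzpatrick's inequality [27],

$$\Gamma(Q(y))\ge(Q(y)-y)\cdot(\nabla\tilde\psi(y)-z).$$

Here $\nabla\tilde\psi(y)-z=z-\nabla\psi(y)=\nabla\psi(Q(y))-\nabla\psi(y)$. By (F2), it follows that

$$\Gamma(Q(y))\ge c|\nabla\tilde\psi(y)-\nabla\psi(y)|^2.$$

The function $\psi+\tilde\psi$ is strongly convex, so $|Q(y)-Q(y')|\ge c|y-y'|$. Thus $Q$ pushes Lebesgue measure to a measure with density at most $C$. Since $Q$ commutes with integer translations, $\int_{\mathbb T^d}\Gamma\circ Q\le C\int_{\mathbb T^d}\Gamma$. This proves the lemma. ∎

The first inequality in (7.1) and Lemma 1 show that $D^*-D^{\nu^*}$ is constant. The second inequality and Lemma 1 give

$$F(\nu^*)\le F(\nu)-\inf_{\tilde D\in\mathcal D}\Big\{c\|\tilde D-D^\nu\|_{\dot H^1}^2+\tfrac\lambda2\|\tilde D-D^{\nu^*}\|_{\dot H^1}^2\Big\}.$$

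By the triangle inequality, the infimum is at least $\frac12\min\{c,\lambda/2\}\|D^\nu-D^{\nu^*}\|_{\dot H^1}^2$. This proves Proposition 3.

For Theorem 3, let $t=\|D^{\hat\nu}-D^{\nu^*}\|_{\dot H^1}$. The two optimal maps from $\mu$ couple $\hat\nu$ and $\nu^*$, so $W_2(\hat\nu,\nu^*)\le t$. Proposition 3 and Theorem 1 give

$$c\min\{1,\lambda\}\,t^2\le F(\hat\nu)-F(\nu^*)\le\delta_nt+\delta_n^2+\eta^2/2.$$

Solving for $t$ and substituting back proves both bounds. ∎

### A.7 Proof of Theorem 4

We move the data distribution along a path on which the matching cost changes by order $n^{-2/d}$. We then use the optimality condition of the estimator to bound this change by the estimation error.

Write $r=n^{-1/d}$. Balls of radius $cr$ around any $n$ points cover at most half of the torus. Hence $W_2^2(m,m_n)\ge c_0r^2$, with $c_0$ depending only on $d$. Choose a smooth positive periodic density $p_1$ so concentrated that $C_d\int p_1^{1-2/d}\le c_0/4$, with $C_d$ from (F5).

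Let $p_t=1-t+tp_1$, and call the corresponding distribution $\mu^t$. Choose $\tau>0$ and then $L_0$ so that $\mu^t\in\mathcal P(s,L_0)$ for all $t\in[0,1+\tau]$. Let $h_t$ be the mean-zero periodic solution of

$$-\operatorname{div}(p_t\nabla h_t)=p_1-1.$$

It is smooth in $(t,x)$. The flow $\Phi_t$ of $\nabla h_t$ pushes $m$ to $\mu^t$, as in [28]. Thus $\mu_n^t=(\Phi_t)_\#m_n$ is the empirical measure of a sample from $\mu^t$.

Let $\hat\nu^t$ be the estimator computed from this sample, and define

$$e_t=W_2(\mu^t_n,\mu^t),\qquad a_t=W_2(\hat\nu^t,\mu^t),\qquad\rho_n^2=\sup_{\mu\in\mathcal P}\mathbb EW_2^2(\hat\nu,\mu).$$

The flow is uniformly Lipschitz, so (F3) gives $\mathbb Ee_t^4\le Cr^4$. By (F5), for large $n$,

$$\mathbb E(e_0^2-e_1^2)\ge c_0r^2/2. \tag{A.6}$$

Fix $t\in(0,1]$. Let $\hat p$ be the density of $\hat\nu^t$, and let $z\mapsto z+v(z)$ be the optimal map from $\hat\nu^t$ to $\mu_n^t$. Since $\mu^t$ is feasible, $\int|v|^2\hat p\le e_t^2$. Applying (A.4) with $\mu=\nu=\hat\nu^t$ gives $\|v\|_\infty\le Ce_t^{2/(d+2)}$.

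**Claim.** *There is $\beta\in(\frac12,1)$, depending only on $s$, such that $\int v\cdot\nabla h_t\,\hat p\le Ce_ta_t^\beta$.*

Let $k$ be a periodic solution of $-\operatorname{div}\nabla k=p_t-\hat p$, and put $j=\tau p_t\nabla h_t+\nabla k$. Then $-\operatorname{div}j=p_{t+\tau}-\hat p$. By convexity of $\mathcal P$, the densities

$$\hat p_\theta=\hat p+\theta(p_{t+\tau}-\hat p),\qquad0\le\theta\le1,$$

are feasible. They are transported by the field $j/\hat p_\theta$, which is $C^1$ because $s>1$. Its flow is $z+\theta j(z)/\hat p(z)+O(\theta^2)$. Therefore,

$$W_2^2(\mu_n^t,\hat p_\theta)\le W_2^2(\mu_n^t,\hat p)-2\theta\int v\cdot j+O(\theta^2).$$

Minimality of $\hat p$ forces $\int v\cdot j\le0$. Since $\|\nabla k\|_2\le\|p_t-\hat p\|_2$, this gives $\int v\cdot\nabla h_t\,p_t\le Ce_t\|p_t-\hat p\|_2$. Replacing $p_t$ by $\hat p$ in the integral adds a term of the same size.

Finally, let $\sigma=(1+s)/2\in(1,s)$. The difference $p_t-\hat p$ is bounded in $C^s$, and hence in $H^\sigma$. Interpolating with (A.1) gives $\|p_t-\hat p\|_2\le Ca_t^\beta$ for $\beta=\sigma/(\sigma+1)>1/2$. This proves the claim.

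Define

$$I_t=\int v(z)\cdot\big(\nabla h_t(z+v(z))-\nabla h_t(z)\big)\hat p(z)\,dz.$$

The trapezoidal rule gives

$$\int h_t\,d(\mu_n^t-\hat\nu^t)=\int v\cdot\nabla h_t\,\hat p+\tfrac12I_t+O(\|v\|_\infty e_t^2).$$

Since $|\int h_t\,d(\mu^t-\hat\nu^t)|\le Ca_t$, the claim implies $-I_t\le C\mathcal E_t$, where

$$\mathcal E_t=\Big|\int h_t\,d(\mu_n^t-\mu^t)\Big|+a_t+e_ta_t^\beta+e_t^{2+2/(d+2)}.$$

For $0<\kappa\le t$, let $\Psi=\Phi_{t-\kappa}\circ\Phi_t^{-1}$. In $C^1$, we have $\Psi=\mathrm{id}-\kappa\nabla h_t+O(\kappa^2)$. Pushing the optimal coupling forward by $\Psi$ gives

$$W_2^2(\mu_n^{t-\kappa},\Psi_\#\hat\nu^t)\le\int|\Psi(z+v)-\Psi(z)|^2\hat p\le e_t^2-2\kappa I_t+C\kappa^2e_t^2.$$

Also, $W_2(\Psi_\#\hat\nu^t,\mu^{t-\kappa})\le Ca_t$. All distances are bounded, so the triangle inequality yields

$$e_{t-\kappa}^2-e_t^2\le C\kappa^2e_t^2+C\mathcal E_t.$$

Take $1/\kappa$ to be an integer, sum over $t=\kappa,2\kappa,\dots,1$, and take expectations. By (A.6),

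$$\frac{c_0}2r^2\le C\kappa r^2+\frac C\kappa\Big(n^{-1/2}+\rho_n+r\rho_n^\beta+r^{2+2/(d+2)}\Big).$$

Fix $\kappa$ so that the first term on the right is at most $c_0r^2/4$. Since $d\ge5$, we have $n^{-1/2}=o(r^2)$. If $\rho_n>r^2$, there is nothing to prove. Otherwise, $r\rho_n^\beta\le r^{1+2\beta}=o(r^2)$, and the inequality forces $\rho_n\ge cr^2$ for all large $n$. ∎
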